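# Uniform Recovery Of Spot Boundaries Under Stationary Gaussian Noise With Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segmenting a spot in an $n\times n$ image amounts to estimating its boundary curve. For star-shaped $C^2$ boundaries and independent errors of finite variance, Qiu and Sun (2007) proved uniform convergence at a rate slower than $n^{-1/2}$. We allow the errors to contain, in addition, a stationary Gaussian field whose covariance is unknown and need not decay. The intensity is continuous on each side of the boundary. Bounds on the field's variance and long-range covariances, relative to the smallest jump, are assumed known. If the covariances at lags of at least $n^{1/10}$ are bounded by $b_n$, a local procedure with harmonic weights has uniform error $O(n^{-1}\exp(C\sqrt{b_n\log n}))$ almost surely. This is at most $n^{-1+o(1)}$ for every such field, and is $O(1/n)$ when $b_n=O(1/\log n)$. The last condition is also necessary for the minimax rate $1/n$, provided the independent errors may be heteroscedastic with standard deviation up to half the jump. For $C^\beta$ boundaries with curvature bounded away from zero and $2\le\beta<8/3$, the same procedure attains the minimax rate $n^{-\beta/2}$ without any decay of the covariance.

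**Key Words:** Boundary curves; Curvature; Dependent errors; Edge detection; Gaussian random fields; Image segmentation; Lattice points; Local smoothing; Minimax rates; Spots.

## 1 Introduction

The subject of this article is the accuracy with which the boundary of a spot can be located when pixel errors are correlated. A spotted microarray image is divided into grid cells, and the foreground of each cell must be separated from its background before expression levels are computed. Scanner stripes, periodic interference and uneven staining each affect many pixels at once. It is therefore useful to know how much of the theory of segmentation survives without independence.

Qiu and Sun (2007) describe a spot by its radius function, which they estimate by maximizing a difference of one-sided kernel averages. Their main result, Theorem 3.2, assumes independent errors of finite variance. It bounds the uniform error by the order of the bandwidth, which must be of larger order than $n^{-1/2}$ in a cell of $N=n^2$ pixels. The rate they report is $O(n^{-1/3}\sqrt{\log n})$.

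Sharper results are available for independent observations. Korostelev and Tsybakov (1993) developed the minimax theory, in which the pixel width $1/n$ is the limit of accuracy over Hölder classes on a regular grid. With randomly placed pixels, the area of the misclassified region can be made of order $N^{-\beta/(\beta+1)}$, up to logarithms, for boundaries of smoothness $\beta$; see also Li and Ghosal (2017), Syring and Martin (2020), and Kim and Ohn (2026). Bengs *et al.* (2019) constructed uniform confidence bands from rotated kernel differences. Hall and Raimondo (1997, 1998) showed that pointwise accuracy on a grid depends on the arithmetic of the boundary's slope, and obtained nearly optimal $L_1$ rates.

The results we know for dependent errors either restrict the dependence or take it as known. Ben Hariz *et al.* (2007) locate one change point in a sequence at rate $1/n$ when correlations decay polynomially. Bucchia and Wendler (2017) test for rectangular change sets in weakly dependent fields. Enikeeva *et al.* (2020) detect bumps in stationary Gaussian noise with known covariance. Ordinary kernel differences do need some restriction, since they fail to average out a random sinusoid whose wavelength is comparable to the bandwidth.

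We propose a local procedure that needs no decay of correlations. The errors are the sum of independent variables of finite variance and a stationary Gaussian field. Bounds on the variance and the long-range covariances of the field, relative to the jump, are supplied to the procedure. We prove the following.

1. Every star-shaped $C^2$ boundary is estimated with uniform error at most $n^{-1+o(1)}$, whatever the correlation. The error is $O(1/n)$ if the long-range covariances are $O(1/\log n)$, and in particular in the setting of Qiu and Sun.
2. The threshold $1/\log n$ is sharp, if the independent errors may be heteroscedastic with standard deviation up to half the jump. Under the same proviso, no estimator attains a rate $n^{-1}(\log n)^a$ when the correlation is unrestricted.
3. Curvature removes the cost of dependence. For $C^\beta$ boundaries with curvature bounded away from zero and $2\le\beta<8/3$, the minimax rate under unrestricted correlation is $n^{-\beta/2}$, the same as with no noise.

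Several ingredients are classical. Our weights $1/k$ exploit the logarithmic growth of the conjugate function at a jump, which goes back to Lukács (1920) and was used for edge detection by Gelb and Tadmor (1999). Following lattice lines nearly tangent to a curve is a standard device in lattice point theory (Huxley 1996), and is related to the approach of Hall and Raimondo. The lower bounds use a least favorable noise spectrum from robust matched filtering (see Kassam and Poor 1985) and the known order of the Lebesgue constant of a triangle (see Liflyand 2006). The scale $1/\log n$ also appears in Berman's (1964) condition for Gaussian maxima.

Section 2 describes the model and the procedure. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. Proofs are in the appendices.

## 2 Image Segmentation By Harmonic Contrasts

The model is set out in Section 2.1. Section 2.2 defines the statistics that detect the boundary, Section 2.3 turns them into an estimator, and Section 2.4 summarizes the steps.

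### 2.1 Formulation of the problem

The grid cell is $\Omega=[-1/2,1/2]^2$. Pixel $z\in\mathbb Z^2$ is located at $\mathbf x_z=(z+o_n)/n$, where $o_n\in[0,1)^2$ is a known offset. For the $N=n^2$ pixels in $[-1/2,1/2)^2$ we observe

$$Z_z=f(\mathbf x_z)+\xi_z+G_z. \tag{1}$$

In polar coordinates $(\rho,\phi)$, the foreground is $\Omega^{(1)}=\{\rho\le r(\phi)\}$, and its boundary is $\Gamma$. Fix $\beta\ge2$ and let $m=\lfloor\beta\rfloor$. We use three conditions.

**(C1)** The radius function $r$ is $2\pi$-periodic and $m$ times continuously differentiable. It satisfies $r_0\le r\le 1/2-r_0$ for a constant $r_0>0$, and $|r^{(j)}|\le L$ for $1\le j\le m$. If $\beta>m$, then $|r^{(m)}(\theta)-r^{(m)}(\theta')|\le L|\theta-\theta'|^{\beta-m}$.

**(C2)** The intensity $f$ equals $f_1$ on the foreground and $f_2$ on the background. On the closures of these regions, $f_1$ and $f_2$ are bounded in absolute value by $L$ and have a fixed modulus of continuity. On $\Gamma$ we have $|f_1-f_2|\ge\Delta>0$.

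**(C3)** The $\xi_z$ are independent, with mean zero and variances at most $\sigma^2$. The field $G$ is centered, stationary and Gaussian on $\mathbb Z^2$. Its covariance function $\gamma$ satisfies $\gamma(0)\le\tau^2$, and $|\gamma(k)|\le b_n$ for $|k|\ge n^{1/10}$, where $0\le b_n\le\tau^2$.

The choice $b_n=\tau^2$ places no restriction on the correlation. The laws of $\xi$ and $G$ may change with $n$, and the two need not be independent of each other. The setting of Qiu and Sun (2007) is covered by $\beta=2$ and $\tau=b_n=0$, with their smoothness conditions read as holding periodically for $r$ and up to the boundary for $f$.

Let $\mathcal P_n$ be the class of models satisfying (C1)–(C3). For $\kappa>0$, let $\mathcal P_n(\kappa)$ be the subclass in which $\Gamma$ has curvature at least $\kappa$ everywhere. Put

$$\lambda_n=\sqrt{b_n\log n},$$

and write $\|\cdot\|$ for the supremum norm on $[0,2\pi)$. Positive constants $c,C$, and the meaning of "large $n$", depend only on the fixed parameters of these classes. They do not depend on $b_n$, $o_n$ or the particular model.

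### 2.2 Boundary detection by harmonic contrasts

To handle heavy tails, let $Y_z$ be $Z_z$ clipped to $[-\log n,\log n]$. For an integer $K\ge2$, define

$$H_K=\sum_{K<k\le K^2}\frac1k\ \ge\ \log\frac{K^2+1}{K+1}\ \ge\ \max\left\{\frac12,\ \log\frac K2\right\}.$$

For $z,u,v\in\mathbb Z^2$ and an integer $M\ge1$, the corresponding *contrast* is

$$D=\frac1{MH_K}\sum_{i=0}^{M-1}\ \sum_{K<k\le K^2}\frac{Y_{z+iv+ku}-Y_{z+iv-ku}}{k}. \tag{2}$$

Like the criterion of Qiu and Sun, this is a difference of two weighted averages. The weights are chosen because

$$\left|\sum_{K<k\le K^2}\frac{\sin kt}{k}\right|\le1+\pi\qquad\text{for all real }t. \tag{3}$$

Thus (2) preserves the height of a jump while damping every sinusoid by a factor $O(1/\log K)$.

Let $A=300/\Delta$. We use all contrasts of the following two kinds whose pixels are observed.

* *Strip contrasts.* Here $u$ is $(1,0)$ or $(0,1)$, the vector $v$ is linearly independent of $u$ with $|v|\le\sqrt n$, and
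$$M=\lceil n^{1/6}\rceil,\qquad K=K_1=\lceil2\exp(1+A\lambda_n)\rceil.$$
* *Line contrasts.* Here $0<|u|\le\sqrt n$, the vector $v$ plays no role, and
$$M=1,\qquad K=K_2=\lceil2\exp\{(1+A\tau)\sqrt{\log n}\}\rceil.$$

Both $K_1$ and $K_2$ are $n^{o(1)}$. They depend on the class only through $\tau/\Delta$ and $\sqrt{b_n}/\Delta$, so $\Delta$ need not be known when $\tau=0$.

The *footprint* of a contrast is the convex hull of the locations of the pixels that it uses.

### 2.3 Estimation of the radius function

Let $h$ be a bandwidth. Given $\theta$, consider the contrasts whose footprints lie in the sector $\{\rho>0,\ |\phi-\theta|\le h\}$. Such a contrast is *marked* if $|D|$ is at least half the largest value of $|D|$ among them. Let $\mathcal M_\theta$ be the set of footprints of the marked contrasts. The misfit of a polynomial $Q$ is

$$F_\theta(Q)=\max_{S\in\mathcal M_\theta}\ \min_{(\rho,\phi)\in S}|\rho-Q(\phi-\theta)|, \tag{4}$$

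with an empty maximum equal to zero. Let $\widehat Q_\theta$ minimize (4) over polynomials of degree at most $m$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$, ties being broken by a fixed rule. The estimator is

$$\widehat r(\theta)=\widehat Q_\theta(0). \tag{5}$$

The fitted curve must pass close to every marked footprint. A footprint nearly tangent to $\Gamma$ constrains it much more than a transversal one, and (4) uses such footprints without having to identify them.

### 2.4 A pseudo-code

1. Clip the observations at $\pm\log n$.
2. Compute the strip and line contrasts (2).
3. For each $\theta$, mark the contrasts in its sector whose absolute value reaches half the maximum there.
4. Minimize (4), and return (5).

## 3 Statistical Properties

The first result needs no assumption on curvature.

**Theorem 3.1** *Let $n^{-1/2}\le h\le1/\log n$. For large $n$ and every model in $\mathcal P_n$, with probability at least $1-n^{-2}$,*

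$$\|\widehat r-r\|\le C\left\{h^\beta+n^{-1}\exp(2A\lambda_n)\right\}. \tag{6}$$

By the Borel–Cantelli lemma, (6) holds almost surely for all large $n$. Take $h=Bn^{-1/2}$ with a constant $B\ge1$. If $b_n=O(1/\log n)$, the error is $O(1/n)=O(N^{-1/2})$. In the setting of Qiu and Sun, this replaces the reported rate $O(N^{-1/6}\sqrt{\log N})$. With unrestricted correlation, the error is $O(n^{-1}\exp(C\sqrt{\log n}))$.

Where the boundary is curved, this loss disappears and the error can fall below the pixel width.

**Theorem 3.2** *Let $\kappa>0$. There is a constant $B_0\ge1$ such that the following holds whenever $B_0n^{-1/2}\le h\le1/\log n$. For large $n$ and every model in $\mathcal P_n$, with probability at least $1-n^{-2}$,*

$$|\widehat r(\theta)-r(\theta)|\le C\left\{h^\beta+e^{C\sqrt{\log n}}\min\left(n^{-4/3},\,n^{-3/2}h^{-1/2}\right)\right\} \tag{7}$$

*simultaneously for all $\theta$ such that the curvature of $\Gamma$ has absolute value at least $\kappa$ on $[\theta-h,\theta+h]$.*

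*In particular, if $2\le\beta<8/3$ and $h=Bn^{-1/2}$ with a constant $B\ge B_0$, then for models in $\mathcal P_n(\kappa)$ and any $b_n\le\tau^2$,*

$$\|\widehat r-r\|=O(n^{-\beta/2}),\quad\text{a.s.} \tag{8}$$

For smoother boundaries in $\mathcal P_n(\kappa)$, (7) gives the bound $n^{-4/3+o(1)}$ when $8/3\le\beta\le4$, with the same bandwidth. When $\beta>4$, the choice $h=n^{-3/(2\beta+1)}$ gives $n^{-3\beta/(2\beta+1)+o(1)}$.

We next turn to lower bounds. Call an estimator *local* if its value at $\theta$ depends only on pixels with polar angle within $\pi/8$ of $\theta$. The estimator (5) is local for large $n$.

**Theorem 3.3** *Suppose that $r_0\le1/10$, $\kappa\le1$, and $L$ is large enough in terms of $\beta$ and $\Delta$. There is $c>0$ such that, for large $n$ and every estimator $\widetilde r$:*

*(i) Even if $\xi=G=0$,*
$$\sup_{\mathcal P_n(\kappa)}\Pr\left\{\|\widetilde r-r\|\ge cn^{-\beta/2}\right\}\ge\frac12.$$

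*(ii) If $\widetilde r$ is local, then even if $\xi=0$,*
$$\sup_{\mathcal P_n}\Pr\left\{\|\widetilde r-r\|\ge cn^{-1}\exp(c\lambda_n)\right\}\ge\frac1n.$$

*(iii) If $\sigma\ge\Delta/2$, then whether or not $\widetilde r$ is local,*
$$\sup_{\mathcal P_n}\Pr\left\{\|\widetilde r-r\|\ge cn^{-1}\exp\left(c\sqrt{\lambda_n}\right)\right\}\ge\frac12.$$

By part (i), the rate (8) is minimax. By part (ii), a local procedure with the confidence level of Theorem 3.1 can improve the second term of (6) only in its constants.

Part (iii) and Theorem 3.1 together give a sharp threshold. When $\sigma\ge\Delta/2$, *the rate $1/n$ is attainable uniformly over $\mathcal P_n$ if and only if $b_n=O(1/\log n)$.* When also $b_n=\tau^2>0$, the minimax error lies between

$$cn^{-1}\exp\{c(\log n)^{1/4}\}\qquad\text{and}\qquad Cn^{-1}\exp\{C(\log n)^{1/2}\}. \tag{9}$$

Without a curvature condition, unrestricted correlation then costs more than any power of $\log n$ and less than any power of $n$, however large $\beta$ is.

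## 4 Concluding Remarks

Harmonic weights give uniform boundary estimates under stationary Gaussian noise with arbitrary correlation. Three questions remain unsettled here. The bounds (9) do not match for nonlocal estimators. The proof of Theorem 3.3(iii) uses errors $\xi_z$ that are not identically distributed, and we do not know whether this is necessary. For $\beta>8/3$, our upper and lower bounds for curved boundaries differ by a power of $n$, and at $\beta=8/3$ they differ by a factor $n^{o(1)}$. The results are also asymptotic, with conservative constants, and we make no claim about performance on small grid cells.

The Gaussian assumption cannot be replaced by a bound on the marginal distribution. To see this, measure lengths in pixels and let $\mathbb D$ be the disc of radius $n/4$ centered at zero. Let $G$ be $\epsilon\Delta$ times the indicator of $U+2n\mathbb Z^2+\mathbb D$, where $\epsilon$ is a random sign and $U$ is independent and uniform on $\{-n,\dots,n-1\}^2$. This field is centered, bounded and strictly stationary. Let the spot be $V+\mathbb D$, with intensity $\Delta$ on a zero background, where $V$ is independent and uniform on the integer points of $[-n/20,n/20]^2$. Take $\xi=0$.

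With probability bounded away from zero, $\epsilon=1$, the point $U$ lies in the same square as $V$, and $|U-V|\ge n/20$. On this event, exchanging $U$ and $V$ preserves both their joint law and the image. Hence no estimator is uniformly consistent for such noise.

# Appendix

Throughout, $n$ is large. We write a contrast as $D=\sum_za_zY_z$, and let $D(f)$ and $D(G)$ denote the same sum with $f(\mathbf x_z)$ or $G_z$ in place of $Y_z$. A contrast *separates* if all its pixels of positive weight lie in one of the two regions and all its pixels of negative weight lie in the other.

## A Proof Of Theorem 3.1

**Lemma A.1** *There is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which $|D-D(f)|\le\Delta/5$ for every strip and line contrast.*

*Proof.* We first verify (3), for which it suffices to take $0<t\le\pi$. The terms with $k\le1/t$ contribute at most 1, since $|\sin kt|\le kt$. Sums of $\sin kt$ over intervals of integers are bounded by $1/\sin(t/2)\le\pi/t$. By partial summation, the terms with $k>1/t$ contribute at most $\pi$.

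Let $\nu$ be the spectral measure of $G$. By (3),

$$\begin{aligned}\operatorname{Var}D(G)&=\int\left|\frac2{H_K}\sum_{K<k\le K^2}\frac{\sin(k\,u\cdot\omega)}k\right|^2\left|\frac1M\sum_{j=0}^{M-1}e^{\mathrm ij\,v\cdot\omega}\right|^2d\nu(\omega)\\&\le\frac{81}{H_K^2}\operatorname{Var}\left(\frac1M\sum_{j=0}^{M-1}G_{jv}\right).\end{aligned}$$

For a line contrast, the last variance is at most $\tau^2$, and $H_K\ge(1+A\tau)\sqrt{\log n}$. For a strip contrast, $H_K\ge1+A\lambda_n$, and by (C3) the last variance is at most

$$b_n+\frac{\tau^2(2n^{1/10}+1)}M\le b_n+3\tau^2n^{-1/15}.$$

In both cases $\operatorname{Var}D(G)\le82/(A^2\log n)$, so

$$\Pr\{|D(G)|>\Delta/8\}\le2\exp\left(-\frac{A^2\Delta^2\log n}{128\cdot82}\right)\le2n^{-8}. \tag{10}$$

Next let $T=\log n$. We have $|f|\le T/4$. Also $\max_z|G_z|\le T/4$ over the observed pixels, except with probability at most $2n^2\exp(-c\log^2n)$. Put $I_z=1\{|\xi_z|>T/2\}$ and $\xi'_z=\xi_z(1-I_z)$. When the bound on $G$ holds, no clipping occurs at pixels with $I_z=0$, and $|Y_z-f(\mathbf x_z)-G_z|\le3T/2$ at the others. Hence

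$$|D-D(f)-D(G)|\le\left|\sum_za_z\xi'_z\right|+\frac{3T}2\sum_z|a_z|I_z. \tag{11}$$

Since $\sum|a_z|=2$, $|E\xi'_z|\le2\sigma^2/T$ and $EI_z\le4\sigma^2/T^2$, both $\sum a_z\xi'_z$ and $\frac{3T}2\sum|a_z|I_z$ have expectation $O(1/T)$. Each is a sum of independent terms whose ranges have length at most $3T|a_z|/2$.

The pixels in (2) are distinct, so

$$\sum_za_z^2\le\frac2{MKH_K}\le\frac4{MK}\le(\log n)^{-4}.$$

By Hoeffding's inequality, each term on the right of (11) exceeds $\Delta/32$ with probability at most $2\exp(-c\log^2n)$. There are at most $27n^3$ contrasts, and $1/8+1/16<1/5$. A union bound with (10) completes the proof. ∎

Put $\eta=1/(4m+4)$.

**Lemma A.2** *Let $h\le1/\log n$, fix $\theta$, and set $\theta_i=\theta+ih/(m+1)$ for $0\le i\le m$. Suppose that for each $i$ there is a separating contrast on whose footprint*

$$\rho>0,\qquad|\phi-\theta_i|\le\eta h,\qquad|\rho-r(\phi)|\le\delta. \tag{12}$$

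*Then, on $\mathcal E_n$, we have $|\widehat r(\theta)-r(\theta)|\le C(\delta+h^\beta+n^{-2})$.*

*Proof.* Let $P$ be the point of $\Gamma$ at angle $\theta$, and let $\Delta_\theta=|f_1(P)-f_2(P)|\ge\Delta$. The diameters of all footprints tend to zero uniformly.

A footprint that misses $\Gamma$ lies in one region, so $D(f)=o(1)$ by (C2). A footprint in the sector that meets $\Gamma$ lies within $o(1)$ of $P$. Both weighted averages in $D(f)$ are then within $o(1)$ of the interval with endpoints $f_1(P)$ and $f_2(P)$. If the contrast separates, its footprint meets $\Gamma$, and the two averages are within $o(1)$ of opposite endpoints.

On $\mathcal E_n$, the contrasts in the sector therefore satisfy

* $|D|\le\Delta_\theta+\Delta/4$ in all cases;
* $|D|\le\Delta/4$ if the footprint misses $\Gamma$;
* $|D|\ge\Delta_\theta-\Delta/4$ if the contrast separates.

The contrasts in (12) lie in the sector. So the marking threshold is at least $3\Delta/8$, and at most $\Delta_\theta/2+\Delta/8\le\Delta_\theta-\Delta/4$. It follows that every marked footprint meets $\Gamma$, and that the contrasts in (12) are marked.

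Let $Q_0$ be the Taylor polynomial of degree $m$ of $t\mapsto r(\theta+t)$. By (C1), $|r(\theta+t)-Q_0(t)|\le Lh^\beta$ for $|t|\le h$. Since marked footprints meet $\Gamma$, we have $F_\theta(Q_0)\le Lh^\beta$. Rounding the coefficients of $Q_0$ shows that

$$F_\theta(\widehat Q_\theta)\le Lh^\beta+n^{-2}.$$

Thus the $i$th footprint in (12) contains a point $(\rho_i,\phi_i)$ with $|\rho_i-\widehat Q_\theta(\phi_i-\theta)|\le Lh^\beta+n^{-2}$. At that point,

$$|(\widehat Q_\theta-Q_0)(\phi_i-\theta)|\le\delta+2Lh^\beta+n^{-2}.$$

The $m+1$ nodes $\phi_i-\theta$ lie in $[-h,h]$ and are at least $h/(2m+2)$ apart. Lagrange interpolation at zero gives

$$|\widehat r(\theta)-r(\theta)|\le(m+1)(2m+2)^m(\delta+2Lh^\beta+n^{-2}).\qquad∎$$

**Local coordinates.** It remains to construct separating contrasts. Fix an angle $\theta'$. Rescale by $n$ and remove the offset, so that pixels become integer points, and let $P=(x_P,y_P)$ be the point of $\Gamma$ at angle $\theta'$. Reflections and interchange of the axes preserve both kinds of contrast up to sign. We may therefore assume that the tangent at $P$ has slope in $[-1,1]$, with the foreground below it.

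In the original scale, $\rho-r(\phi)$ has gradient of norm at least 1, and bounded first and second derivatives, on $\{\rho\ge r_0/2\}$. By the implicit function theorem there is $c_0>0$ such that, in the box $|x-x_P|\le c_0n$, $|y-y_P|\le3c_0n$, the foreground is $\{y\le g(x)\}$, where

$$|g'|\le2,\qquad|g''|\le C/n. \tag{13}$$

We take $c_0$ so small that the box lies inside the cell and in $\{\rho\ge r_0/2\}$. A point $(x,y)$ of the box then has original polar coordinates satisfying

$$|\phi-\theta'|\le\frac Cn|(x,y)-P|,\qquad|\rho-r(\phi)|\le\frac Cn|y-g(x)|. \tag{14}$$

**Completion of the proof.** Let $x_0$ be an integer nearest to $x_P$, and $y_0$ an integer nearest to $g(x_0)$. With $M=\lceil n^{1/6}\rceil$, Dirichlet's approximation theorem gives integers $p,q$ such that

$$1\le q\le M,\qquad|qg'(x_0)-p|\le1/M.$$

By (13), for real $0\le t\le M$,

$$|y_0+tp-g(x_0+tq)|\le\frac12+1+\frac{CM^4}n\le2.$$

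Take the strip contrast with $z=(x_0,y_0)$, $u=(0,1)$ and $v=(q,p)$. It is admissible since $|v|\le4M\le\sqrt n$. It separates because every $k$ in (2) is at least 3. Its footprint lies within distance $Cn^{1/3}$ of $P$, and within vertical distance $K_1^2+2$ of the graph of $g$.

Apply this construction with $\theta'=\theta_i$ for each $i$. Since $Cn^{-2/3}\le\eta h$, (14) gives (12) with

$$\delta=CK_1^2/n\le Cn^{-1}\exp(2A\lambda_n).$$

The event $\mathcal E_n$ does not depend on $\theta$, so Lemma A.2 proves (6). ∎

## B Proof Of Theorem 3.2

Let $\theta$ satisfy the curvature condition, and let $\theta'$ be one of the angles $\theta_i$ of Lemma A.2. We use the local coordinates of Appendix A at $\theta'$. Set

$$J=K_2^2,\qquad d=\min\{n^{-1/3},(nh)^{-1/2}\}.$$

We shall construct a separating line contrast satisfying (12) with $\delta=CJ^2d/n$.

By (14), there is $c_1>0$ such that, with $W=c_1nh$, every point within $10W$ of $P$ lies in the box and has angle within $\eta h$ of $\theta'$. For $|x-x_P|\le2W$, the point $(x,g(x))$ is within $5W$ of $P$. The curvature condition therefore gives

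$$\kappa/n\le|g''(x)|\le C/n\qquad\text{for }|x-x_P|\le2W. \tag{15}$$

By continuity, $g''$ has constant sign on this interval.

**Choice of direction.** There are a real $x_0\in[x_P,x_P+W]$ and coprime integers $p,q$ with $1\le q\le Cn^{1/3}$ such that

$$|qg'(x_0)-p|+\sqrt{q/n}+q^2/n\le Cd. \tag{16}$$

If $h\le n^{-1/3}$, then $d=n^{-1/3}$. Take $x_0=x_P$. Dirichlet's theorem gives $q\le n^{1/3}$ with $|qg'(x_0)-p|\le n^{-1/3}$, and cancelling a common factor preserves both inequalities.

If $h>n^{-1/3}$, then $d=(nh)^{-1/2}$. By (15), the image of $[x_P,x_P+W]$ under $g'$ is an interval of length at least $\kappa c_1h$. It contains a reduced fraction $p/q=g'(x_0)$ with $q\le C/h$. Then $\sqrt{q/n}\le Cd$ and $q^2/n\le Cd(nh^3)^{-1/2}\le Cd$. This proves (16).

**Choice of line.** Define

$$\Phi(x)=qg(x)-px,\qquad R=\max\left\{\sqrt{n/(\kappa q)},\ (J+1)q\right\}.$$

Since $J=n^{o(1)}$, we have $R\le\sqrt{n/\kappa}$. Taking $B_0=\max\{1,3/(c_1\sqrt\kappa)\}$ ensures $3R\le W$.

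Choose $e\in\{-1,1\}$ with $e\,\Phi'(x_0)\Phi''(x_0)\ge0$, so that $|\Phi'|$ increases as one moves from $x_0$ in direction $e$. By (15), for $0<t\le3R$,

$$\frac{\kappa qt}n\le|\Phi'(x_0+et)|\le|\Phi'(x_0)|+\frac{CqR}n\le CJd, \tag{17}$$

where the last step uses (16). Thus $\Phi$ is strictly monotone on the interval $I$ with endpoints $x_0$ and $x_0+3eR$. On the middle third of $I$ it varies by at least $\kappa qR^2/n\ge1$. It therefore takes an integer value $j$ at some point $x_*$ of that middle third.

Because $p$ and $q$ are coprime, the line $qy-px=j$ contains integer points, whose abscissae are spaced $q$ apart. Let $z$ be one whose abscissa is within $q/2$ of $x_*$. Let $u=(q,p)$, so that $|u|\le Cn^{1/3}\le\sqrt n$.

**Properties of the contrast.** The footprint of the line contrast determined by $z$ and $u$ has abscissae within $(J+1)q\le R$ of $x_*$, and hence in $I$. Along the line,

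$$g(x)-y=\frac{\Phi(x)-\Phi(x_*)}q.$$

For $1\le k\le J$, the abscissa of $z+ku$ exceeds $x_*$ and that of $z-ku$ is below $x_*$. Strict monotonicity of $\Phi$ shows that the contrast separates.

By (17), $|g(x)-y|\le CJ^2d$ on the footprint. This bound tends to zero, so the footprint lies within $10W$ of $P$. Together with (14), this proves (12) with $\delta=CJ^2d/n$.

Since $J^2\le\exp(C\sqrt{\log n})$, Lemma A.2 gives (7) on $\mathcal E_n$. If $\beta<8/3$ and $h=Bn^{-1/2}$, the second term of (7) is $o(n^{-\beta/2})$. The Borel–Cantelli lemma then gives (8). ∎

## C Proof Of Theorem 3.3

Write KL for Kullback–Leibler divergence. We use two standard inequalities (Tsybakov 2009, Chapter 2).

* If $\mathrm{KL}(P_1\|P_0)\le t$, every test between $P_0$ and $P_1$ has maximal error probability at least $e^{-t}/4$.
* (Fano's inequality.) If $\mathrm{KL}(P_k\|P_0)\le t$ for $1\le k\le M_0$, every rule for identifying $k$ has average error probability at least $1-(t+\log2)/\log M_0$.

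For a finitely supported real function $\mu$ on $\mathbb Z$ or $\mathbb Z^2$, let $\widehat\mu(\omega)=\sum_z\mu(z)e^{-\mathrm iz\cdot\omega}$. Let $\|\widehat\mu\|_1$ be the mean of $|\widehat\mu|$ over the torus.

**Lemma C.1** *Let $\mu\ne0$ and $b>0$. There is a centered stationary Gaussian field $G$ of variance $b$ such that, for every translate $\mu'$ of $\mu$ and on every finite set of sites,*

$$\mathrm{KL}(G+\mu'\,\|\,G)\le\frac{\|\widehat\mu\|_1^2}{2b}.$$

*Proof.* Put $S=b|\widehat\mu|/\|\widehat\mu\|_1$. Let $\alpha$ and $\alpha'$ be the real square-summable sequences with Fourier transforms $\sqrt S$ and $\widehat\mu/\sqrt S$. Then

$$\|\alpha\|_2^2=b,\qquad\|\alpha'\|_2^2=\|\widehat\mu\|_1^2/b,\qquad\alpha*\alpha'=\mu.$$

Take $G=\alpha*\zeta$, where $\zeta$ is standard Gaussian white noise. Adding $\mu'$ to $G$ is achieved by adding a translate of $\alpha'$ to $\zeta$. That shift has divergence $\|\alpha'\|_2^2/2$, and divergence does not increase under measurable maps. ∎

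With $b=b_n$, this field satisfies (C3), since all its covariances are at most $b_n$ in absolute value. We shall also use the usual bound for the Dirichlet kernel: for $s\ge2$ and $1\le l\le s$,

$$E_l(\omega)=\sum_{j=1}^le^{-\mathrm ij\omega}\quad\text{satisfies}\quad\int_{-\pi}^{\pi}|E_l(\omega)|\,d\omega\le C\log s. \tag{18}$$

In all constructions, $f$ is $\Delta$ on the foreground and zero elsewhere. Fix a smooth function $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$. Choose $y_n\in[1/4,1/4+1/n]$ so that the horizontal line at height $y_n$ is midway between two pixel rows.

**Part (i).** Compare the radius functions

$$y_n\qquad\text{and}\qquad y_n+\epsilon n^{-\beta/2}\psi\left(\sqrt n(\theta-\pi/2)\right).$$

For a small constant $\epsilon\in(0,1/2)$, both satisfy (C1) and have curvature at least 1. Every point between the two curves has height between $y_n\cos(n^{-1/2})>y_n-1/(2n)$ and $y_n+\epsilon/n$. No pixel has such a height, so the two noiseless images coincide. The radius functions differ by $\epsilon n^{-\beta/2}$ at $\pi/2$, which proves (i).

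**A boundary with a flat side.** Let $\chi$ be smooth and periodic with values in $[0,1]$, equal to 1 within $\pi/8$ of $\pi/2$ and to 0 farther than $\pi/4$ from it. For $1/4\le y\le0.27$, define

$$r_y(\theta)=y\{1-\chi(\theta)+\chi(\theta)/\sin\theta\}.$$

These functions take values in $[0.25,0.39]$. We take $L$ large enough that their derivatives up to order $m+1$ are much smaller than $L$. In the sector $|\phi-\pi/2|\le\pi/8$, the curve $r_y$ is the horizontal line at height $y$.

The functions $r_{y_n}$ and $r_{y_n}+(4n)^{-1}\psi(8(\theta-\pi/2)/\pi)$ give the same noiseless image. This proves (ii) and (iii) whenever $\lambda_n$ is below any given constant. We may therefore assume that $\lambda_n$ is large enough for the integers $s$ below to be at least 2. In both cases $s=n^{o(1)}$.

**Part (ii).** Let $s=\lfloor\exp(c_2\lambda_n)\rfloor$, and compare $r_{y_n}$ with $r_{y_n+s/n}$. In the sector $|\phi-\pi/2|\le\pi/8$, their images differ by $\Delta$ on $s$ consecutive rows and agree elsewhere.

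Apply Lemma C.1 on $\mathbb Z$ to $\mu=\Delta1_{\{1,\dots,s\}}$ and $b=b_n$, obtaining a process $G'$. Set $G_{(i,j)}=G'_j$ and $\xi=0$. By (18), the divergence between the two laws of the data in the sector is at most

$$C(\log s)^2/b_n\le Cc_2^2\log n\le\tfrac12\log n$$

for small $c_2$. The two radii at $\pi/2$ differ by $s/n$. Under one of the two models, a local estimator therefore errs by at least $s/(2n)$ with probability at least $n^{-1/2}/4\ge1/n$.

**Part (iii).** We raise a bump of height about $s$ pixels at one of many places on the flat side. The bump is a smooth staircase with tiny random oscillations, arranged so that its mean image has a small Fourier $L_1$ norm. Put

$$s=\lfloor\exp(c_3\sqrt{\lambda_n})\rfloor,\qquad\ell=\lceil n^{1-1/(m+2)}\rceil,\qquad M_0=\lfloor n^{1/(2m+4)}\rfloor.$$

Use pixel coordinates, with the rows renumbered so that the flat side of $r_{y_n}$ is at height $1/2$.

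*The mean image.* Define

$$\mu(i,j)=\min\left\{1,\ \bigl(2(s-j)+1-|i|/\ell\bigr)_+\right\}\qquad\text{for }1\le j\le s,$$

and $\mu(i,j)=0$ for other $j$. We claim that

$$\|\widehat\mu\|_1\le C(\log s)^2. \tag{19}$$

Let $\mu_0$ be the indicator of the lattice triangle $\{(k,j):1\le j\le s,\ |k|\le2(s-j)\}$. Then $\mu(i,j)=\sum_k\mu_0(k,j)(1-|i/\ell-k|)_+$. Consequently

$$\widehat\mu(t,\omega)=\Lambda_\ell(t)\,\widehat\mu_0(\ell t,\omega),\qquad\Lambda_\ell(t)=\sum_{|k|<\ell}(1-|k|/\ell)e^{-\mathrm ikt}.$$

The Fejér kernel $\Lambda_\ell$ is nonnegative, and its average over the $\ell$ shifts by multiples of $2\pi/\ell$ equals 1. Hence $\|\widehat\mu\|_1=\|\widehat\mu_0\|_1$.

Summing the triangle by columns and using (18) gives $\int|\widehat\mu_0(t,\omega)|\,d\omega\le Cs\log s$. Summing it by rows gives

$$|\widehat\mu_0(t,\omega)|=\left|\sum_{j=1}^se^{-\mathrm ij\omega}\,\frac{\sin\{(2s-2j+\frac12)t\}}{\sin(t/2)}\right|\le\frac{|E_s(\omega+2t)|+|E_s(\omega-2t)|}{2|\sin(t/2)|}.$$

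So, for $|t|\le\pi$, the integral over $\omega$ is at most $C\min(s,1/|t|)\log s$. Integration over $t$ proves (19).

*The random curve.* Let $g_*$ be the even function that equals $j$ on the *landing*

$$2(s-j)\ell\le|x|\le(2(s-j)+1)\ell,\qquad1\le j\le s,$$

and equals $1/2$ for $|x|\ge2s\ell$. On each remaining interval of length $\ell$, join the adjacent levels by a rescaled copy of one fixed smooth, strictly monotone function whose derivatives all vanish at the endpoints.

Let $X(i,j)$ be independent Bernoulli variables with means $\mu(i,j)$. Define

$$g_X(x)=g_*(x)+n^{-m-1}\sum_i\{2X(i,g_*(i))-1\}\,\psi(2(x-i)),$$

where the sum is over the integers $i$ on the landings.

For $j\ge1$, the definitions give $\mu(i,j)=1$ if $j<g_*(i)$, and $\mu(i,j)=0$ if $j>g_*(i)$. If $j=g_*(i)$, then $i$ is on a landing, and the oscillation puts $(i,j)$ below the curve exactly when $X(i,j)=1$. Therefore replacing the flat side by the graph of $g_X$ adds exactly $\Delta X$ to the image.

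In the original scale this perturbation has height $O(s/n)$. Its derivative of order $j$ is at most

$$Cn^{j-1}(\ell^{-j}+n^{-m-1})=o(1),\qquad1\le j\le m+1,$$

uniformly in $X$. By the inverse function theorem, the perturbed curve has a radius function that differs from $r_{y_n}$ by $o(1)$ in $C^{m+1}$. It therefore satisfies (C1).

*The hypotheses.* For $1\le k\le M_0$, translate the construction horizontally by $5s\ell k$. The translates have disjoint supports, and they lie on the flat side because $s\ell M_0=o(n)$. Denote the translated means by $\mu_k$, and let $X_k$ be independent Bernoulli fields with these means. Let $G$ be independent of them and given by Lemma C.1 for $\Delta\mu$ and $b=b_n$.

Under hypothesis $k$, the boundary has a single bump, at position $k$, built from $X_k$. The independent errors are

$$\xi=\Delta\sum_{k'\ne k}(X_{k'}-\mu_{k'}).$$

Given $X_k$, these errors are independent and centered, with variances at most $\Delta^2/4\le\sigma^2$. Hypothesis $k$ is thus a mixture of models in $\mathcal P_n$. If $f_0$ is the noiseless image of $r_{y_n}$, the data under hypothesis $k$ are

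$$Z=\left[f_0+\Delta\sum_{k'=1}^{M_0}(X_{k'}-\mu_{k'})\right]+(G+\Delta\mu_k).$$

The term in square brackets is independent of $G$ and does not depend on $k$. Let $P_k$ be the law of $Z$, and let $P_0$ be the law obtained by omitting $\Delta\mu_k$. Lemma C.1 and (19) give

$$\mathrm{KL}(P_k\|P_0)\le C(\log s)^4/b_n\le Cc_3^4\log n\le\tfrac14\log M_0$$

for small $c_3$. By Fano's inequality, every rule for identifying $k$ has average error probability at least $1/2$.

Finally, a curve under hypothesis $k$ is at least $s-1$ pixels above the flat side at the center of its bump. The ray from the origin through that point meets the flat side within $s$ columns of the center. There, every curve under any other hypothesis coincides with the flat side. Radius functions belonging to different hypotheses are therefore at distance at least $(s-1)/n\ge s/(2n)$.

An estimate with error below $s/(4n)$ would thus identify $k$. Hence, under some model in one of the mixtures, the error is at least $s/(4n)$ with probability at least $1/2$. This proves (iii). ∎
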